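# Sharp Growth Conditions and a Global Oracle Property for Nonparametric Quantile Regression in Grouped Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Wang, Lian and Li (2021) estimate group-specific quantile curves in a panel with individual effects by splines and a fused SCAD penalty. With $n$ individuals, $T$ periods and $H$ basis functions, their theory needs $Hn^2\log^3n=o(T)$ and $H^3\log T=o(T)$, and it concerns one local minimizer. We prove a uniform linear representation under strong mixing whenever $n+H\le(nT)^{1-\epsilon}$. Centered asymptotic normality follows when $n\log^{12}(nT)=o(HT)$ and the curve is undersmoothed. More knots therefore permit more individuals, and every polynomial growth rate of $n$ is covered without bias correction. For serially independent data and $H\le T^{1-\epsilon}$, we find the incidental parameter bias and show that $n=o(HT)$ is the exact condition. Finally, every global minimizer of the penalized criterion is shown to be an oracle estimator, under a lower bound on the penalty level that has the optimal order.

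## 1 Introduction

Latent groups offer a compromise between pooling all individuals in a panel and fitting each one separately (Bonhomme and Manresa, 2015). Zhang, Wang, Lian and Li (2021), henceforth ZWLL, brought this idea to nonparametric quantile regression, using the concave pairwise fusion of Ma and Huang (2017). They derive the limit distribution of the oracle estimator, which knows the groups, and show that it locally minimizes the penalized criterion. Two questions remain. How large may the cross section be? Does minimizing the criterion actually produce the oracle estimator?

For linear quantile regression, the first question has been studied closely. Kato, Galvao and Montes-Rojas (2012) required $n^2\log^3n=o(T)$. Galvao, Gu and Volgushev (2020) reduced this to $n=o(T)$ up to logarithms. Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) found the bias of order $1/T$, allowing $n=o(T^3)$ for independent data with smooth densities. The latter paper also treats serial dependence when $n/T$ is bounded, and Chiang, Galvao, Wei and Wu (2026) add time effects. In all of these papers the parameter of interest has fixed dimension.

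Nonparametric results have needed longer panels. ZWLL require $n^2\ll T/H$. For local linear estimation of the derivative with bandwidth $h$, one covariate and independent data, Chen (2019) requires $n^2\ll Th$, and reaches $n\asymp Th$ after smoothing the loss. In both papers a finer resolution reduces the admissible $n$. The general theory of series quantile regression (Belloni et al., 2019; Cattaneo, Feng and Shigida, 2024; Luo and Zhou, 2026) is not designed for a second, growing family of individual effects.

The present paper makes three contributions. First, Theorem 1 replaces $n^2\ll T/H$ by $n\ll HT$, up to logarithms, under the mixing assumption of ZWLL. The dimension $H$ may exceed both $n$ and $T$. Second, Theorem 2 identifies the bias function and shows that the boundary $n\asymp HT$ is real. Third, Theorem 3 upgrades the oracle property from one local minimizer to all global minimizers, and removes the logarithms from the required penalty level.

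Several ideas are borrowed. Centering the individual effects at infeasible sample quantiles, and averaging the remainders, is due to Galvao et al. (2020). Separating nearby from distant periods is in the spirit of Chiang and Wu (2026). The rank-score calculation behind Theorem 2 is that of Arellano et al. (2026) and Chiang and Wu (2026). The main new step converts a mean-square bound into a uniform one. It is a level-set iteration of De Giorgi type on the bipartite graph that joins individuals to knot intervals, with edge counts like those of Feige and Ofek (2005).

Section 2 describes the estimators, Section 3 states the results, and Section 4 discusses their limits. Section 5 contains the proofs.

## 2 Model Settings and Methodology

### 2.1 The grouped quantile model

Fix $\tau\in(0,1)$ and suppress it in the notation. For $i\le n$ and $t\le T$,
$$y_{it}=\mu_i+m_i(x_{it})+e_{it},\qquad \mathbb P(e_{it}\le0\mid x_{it})=\tau,\qquad\int_0^1m_i=0.$$
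There is an unknown partition $G_1,\dots,G_K$ with $m_i=m_{(k)}$ for $i\in G_k$. Write
$$\psi(y)=\tau-1\{y\le0\},\qquad\rho_\tau(y)=y\psi(y),\qquad\psi_{it}=\psi(e_{it}),\qquad N=nT,\qquad\ell=\log N.$$

### 2.2 The oracle and fused estimators

Let $\mathcal S$ be the space of splines of fixed order $q$ on $[0,1]$ with equally spaced knots, and let $B_1,\dots,B_H$ be its B-spline basis. We call the knot intervals *cells*. Put $\mathcal S_0=\{s\in\mathcal S:\int s=0\}$. For $s=\sum\beta_hB_h$, let $\|s\|_H^2=H^{-1}\sum\beta_h^2$. ZWLL write $s\in\mathcal S_0$ as $\boldsymbol\Pi^\top\boldsymbol\theta$ for a basis $\boldsymbol\Pi$ in which $\|\boldsymbol\theta\|_2=\|s\|_H$.

An oracle estimator $\{\widehat\mu_i,\widehat m_{(k)}\}$ is any minimizer of
$$\sum_{k}\sum_{i\in G_k}\sum_t\rho_\tau\big(y_{it}-\mu_i'-s_k(x_{it})\big),\qquad\mu_i'\in\mathbb R,\ s_k\in\mathcal S_0.\tag{1}$$
When the groups are unknown, one minimizes
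$$Q=\frac1N\sum_{i,t}\rho_\tau\big(y_{it}-\mu_i'-s_i(x_{it})\big)+\binom n2^{-1}\sum_{i<j}p_\lambda(\|s_i-s_j\|_H)\tag{2}$$
over $\mu_i'\in\mathbb R$ and $s_i\in\mathcal S_0$. Here $p_\lambda$ is the SCAD penalty with a fixed parameter $a_0>2$. It is nondecreasing and $\lambda$-Lipschitz. It satisfies $p_\lambda(y)=\lambda y$ for $y\le\lambda$ and $p_\lambda(y)=(a_0+1)\lambda^2/2$ for $y\ge a_0\lambda$.

## 3 Asymptotic Theory

We use the assumptions of ZWLL, with constants uniform over individuals and sample sizes.

- **(A1)** The processes $\{(x_{it},e_{it})\}_t$ are independent across $i$, strictly stationary, and strongly mixing with $\alpha(l)\le Ce^{-cl}$.
- **(A2)** The covariate $x_{it}$ has a density $p_i$ on $[0,1]$ with $c\le p_i\le C$.
- **(A3)** On an interval $[-c_0,c_0]$, the conditional distribution function $F_i(\cdot\mid x)$ of $e_{it}$ has a density with $c\le f_i(\cdot\mid x)\le C$ and $|f_i'(\cdot\mid x)|\le C$.
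- **(A4)** The $m_{(k)}$ lie in a Hölder ball of order $d$, where $2\le d\le q$.
- **(A5)** $K$ is fixed and $|G_k|\ge cn$ for every $k$.
- **(A6)** $T\to\infty$ and $H\to\infty$, while $n$ may be bounded.

Our basic growth condition is that, for some fixed $\epsilon>0$,
$$n+H\le(nT)^{1-\epsilon}.\tag{3}$$
It asks only that the number of parameters be polynomially smaller than the sample size. The growth conditions of ZWLL imply it.

Put $w_i(x)=f_i(0\mid x)p_i(x)$, $f_i=\int w_i$ and $w_{(k)}=|G_k|^{-1}\sum_{i\in G_k}w_i$. Define the linear term $U_k\in\mathcal S$ by
$$\int U_k\,v\,w_{(k)}=\frac1{|G_k|T}\sum_{i\in G_k}\sum_tv(x_{it})\psi_{it}\qquad\text{for all }v\in\mathcal S,$$
and let $\sigma_k^2(x)=\operatorname{Var}U_k(x)$. Let $\tilde a_i$ be the $k_T$-th smallest of $e_{i1},\dots,e_{iT}$, where $k_T=\lfloor\tau T\rfloor+1$.

The sandwich variance of ZWLL is
$$V_k(x)=\tau(1-\tau)\boldsymbol\Pi(x)^\top(\mathbf Z^\top\mathbf f\mathbf Z)^{-1}\mathbf Z^\top\mathbf Z(\mathbf Z^\top\mathbf f\mathbf Z)^{-1}\boldsymbol\Pi(x).$$
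Here $\mathbf Z$ has rows $\boldsymbol\Pi(x_{it})^\top$ and $\mathbf f$ is diagonal with entries $f_i(0\mid x_{it})$, for $i\in G_k$ and $t\le T$.

**Theorem 1.** *Suppose that (A1)–(A6) and (3) hold, and let*
$$\omega=H^{-d}+\frac{\ell^6}T+\frac1\ell\sqrt{\frac H{nT}}.$$
*Every oracle estimator satisfies the following, for each $k$.*

*(i) We have*
$$\|\widehat m_{(k)}-m_{(k)}-U_k\|_\infty+\max_{i\in G_k}|\widehat\mu_i-\mu_i-\tilde a_i|=O_p(\omega),$$
$$\|\widehat m_{(k)}-m_{(k)}\|_2=O_p\Big(\sqrt{H/(nT)}+H^{-d}+\ell^6/T\Big).$$

*(ii) Let $x\in[0,1]$. If $H^{2d+1}/(nT)\to\infty$, $n\ell^{12}/(HT)\to0$ and $\sigma_k^2(x)\ge cH/(nT)$, then*
$$\frac{\widehat m_{(k)}(x)-m_{(k)}(x)}{\sigma_k(x)}\xrightarrow{d}N(0,1).\tag{4}$$
*If the pairs $(x_{is},x_{it})$, $s\ne t$, have uniformly bounded densities, then the lower bound on $\sigma_k^2(x)$ holds and $V_k(x)/\sigma_k^2(x)\to1$ in probability.*

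With $H\asymp(nT)^{1/(2d+1)}$, part (i) gives the usual optimal rate $(nT)^{-d/(2d+1)}$ for $n$ up to $T^{1+1/d}$, ignoring logarithms. The conditions of ZWLL stop at $T^{2d/(4d+3)}$. For $d=2$, the exponent rises from $4/11$ to $3/2$.

For inference, let $n\asymp T^\gamma$ and $H\asymp T^\chi$. The growth conditions of part (ii) hold when
$$\max\Big\{\gamma-1,\frac{\gamma+1}{2d+1}\Big\}<\chi<\gamma+1.$$
This range is nonempty for every $\gamma\ge0$. ZWLL need in addition $\chi<1/3$ and $\chi+2\gamma<1$.

**Remark 1.** The sandwich formula needs some condition beyond (A1)–(A6). Suppose each period repeats the previous pair $(x,e)$ with probability $1/2$ and otherwise draws a new one. Then the variance of $U_k(x)$ is asymptotically three times its value under independence.

We next identify the term of order $1/T$. For a function $v$, let $v^{(i)}=v-f_i^{-1}\int vw_i$, and put
$$\Gamma_k(u,v)=|G_k|^{-1}\sum_{i\in G_k}\int u^{(i)}v^{(i)}w_i.$$
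Define $b_k\in\mathcal S_0$ by
$$\Gamma_k(b_k,v)=-\frac{\tau(1-\tau)}{2|G_k|}\sum_{i\in G_k}\frac{\mathbb E[f_i'(0\mid x_{it})v^{(i)}(x_{it})]}{f_i^2}\qquad\text{for all }v\in\mathcal S.$$

**Theorem 2.** *Suppose that (A1)–(A6) and (3) hold, that $H\le T^{1-\epsilon}$, and that the data are independent over time. Suppose also that $f_i'(y\mid x)\to f_i'(0\mid x)$ uniformly as $y\to0$. Then $\|b_k\|_\infty\le C$ and*
$$\Big\|\widehat m_{(k)}-m_{(k)}-U_k-\frac{b_k}T\Big\|_\infty=O_p(H^{-d})+o_p\Big(\frac1T+\sqrt{\frac H{nT}}\Big).$$
*If $H^{2d+1}/(nT)\to\infty$ and $\liminf|b_k(x)|>0$, then (4) holds if and only if $n/(HT)\to0$.*

**Remark 2.** Suppose the members of a group share one fixed law, for which $\varkappa(x)=f_i'(0\mid x)/f_i(0\mid x)$ is continuous. Then, uniformly in $x$,
$$b_k(x)\to-\frac{\tau(1-\tau)}{2f_i^2}\Big\{\varkappa(x)-\int_0^1\varkappa\Big\}.$$
For Gaussian errors with scale $\varsigma(x)$, we have $\varkappa=-\Phi^{-1}(\tau)/\varsigma$. Thus heteroskedasticity creates a bias at every $\tau\ne1/2$. By Theorem 2, the half-panel jackknife of Dhaene and Jochmans (2015) cancels this term and restores (4) when $n=O(HT)$.

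We now turn to unknown groups. Let
$$\lambda_0=\sqrt{H/T}+H^{-d},\qquad\Delta=\min_{k\ne k'}\|m_{(k)}-m_{(k')}\|_2,$$
with $\Delta=1$ if $K=1$.

**Theorem 3 (Global oracle property).** *Suppose that (A1)–(A6) and (3) hold and that $H\le T^{1-\epsilon}$.*

*(i) If $\lambda/\lambda_0\to\infty$ and $\Delta/\lambda\to\infty$, then with probability tending to one the global minimizers of (2) are exactly the oracle estimators, and each induces the true partition.*

*(ii) Under the conditions of (i), the following procedure returns a global minimizer with probability tending to one. Fit each individual separately, join $i$ and $j$ when their centered curves are within $\lambda$ in $\|\cdot\|_H$, and solve (1) on the resulting groups.*

*(iii) Suppose that the data are independent over time, $n\to\infty$ and $H^{2d+1}/T\to\infty$. If $\lambda/\lambda_0\to0$, then with probability tending to one no oracle estimator is even a local minimizer.*

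ZWLL require $\lambda$ to dominate both $H^{1/2-d}$ and $\sqrt{(H/T)\log T\log(nH\log T)}$. Their hypotheses therefore imply those of part (i), which settles the global question left open in their Remark 4. Part (ii) shows that the nonconvex problem can be solved by linear programs with probability tending to one. Thresholding individual curve estimates goes back at least to Vogt and Linton (2017).

**Remark 3.** The restriction $H\le T^{1-\epsilon}$ in Theorem 3 concerns only the grouping. After exact recovery, one may refit with any larger $H$ allowed by (3), and Theorem 1 applies to the refit.

## 4 Conclusions and Discussions

Each individual effect is learned from all $T$ periods, however fine the spline. Its cost for the curve therefore stays at about $1/T$, while the standard error grows with $H$. This explains the boundary $n\asymp HT$.

Some questions remain open. Under serial dependence we lose a power of $\log N$, which we have not optimized. Necessity of $n=o(HT)$ is proved only in the setting of Theorem 2. We also do not extend two further statements of ZWLL: normality around the best spline approximation without undersmoothing, and consistency of their information criterion for $\lambda$.

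## 5 Technical proofs

### 5.1 Proofs of Theorem 1 and auxiliary lemmas

Problem (1) separates over groups, so we treat one group of $n\ge1$ individuals and drop $k$. Put $M=N/H$. After decreasing $\epsilon$, condition (3) gives $T\ge N^\epsilon$ and $M\ge N^\epsilon$. For large $N$,
$$\omega\to0,\qquad T\omega\ge\ell^6,\qquad M\omega\ge N^{\epsilon/2}/\ell,\qquad\ell^2N^{-1/2}\le\omega.\tag{5}$$
For the last inequality, consider $H\ge\ell^6$ and $H<\ell^6$ separately.

A statement holds *w.h.p.* if, for each fixed $A$, it has probability at least $1-N^{-A}$ for large $N$, with constants that may depend on $A$. We prove part (i) in this stronger sense. Note that every $\widehat\psi\in\partial\rho_\tau(y)$ satisfies $\psi(y)\le\widehat\psi\le\psi(y')$ for all $y'>y$.

We use the following standard spline facts (de Boor, 1978).

- The $B_h$ are nonnegative and sum to one, and each is supported on at most $q$ cells.
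- For $s=\sum\beta_hB_h$, we have $|\beta_h|\le C\sup_{\operatorname{supp}B_h}|s|$.
- For $p=1,2$, we have $\|s\|_p^p\asymp H^{-1}\sum_h|\beta_h|^p\asymp H^{-1}\sum_{\text{cells}}\sup|s|^p$.
- There is $s_0\in\mathcal S_0$ such that $r=m-s_0$ satisfies $\|r\|_\infty\le CH^{-d}$.

For $\kappa\ge0$, the matrix $W_\kappa=(H\int B_hB_{h'}(w+\kappa))_{h,h'}$ is banded, with eigenvalues of order $1+\kappa$. The inverse of a positive definite band matrix decays geometrically away from the diagonal, at a rate determined by its bandwidth and condition number (Demko, Moss and Smith, 1984). Hence, for some $\vartheta<1$ and uniformly in $\kappa$,
$$|(W_\kappa^{-1})_{hh'}|\le C\vartheta^{|h-h'|}.\tag{6}$$

**Proof of Theorem 1.** The lemmas used here are proved at the end of this subsection.

*Step 1. An approximate solution.* Consider the residuals
$$\zeta_{it}=e_{it}+r(x_{it})-U(x_{it})-\tilde a_i.$$
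Let $L$ be a large constant, chosen in Step 3. Call an observation *marginal* if $|\zeta_{it}|\le2L\omega$. For a set $I$ of individuals and a set $S$ of cells, let $\mathcal N(I,S)$ count the marginal observations with $i\in I$ and $x_{it}$ in a cell of $S$.

By Lemma 4, the following four estimates hold w.h.p., with constants $c,C$ that do not depend on $L$.

For all $i$ and $|z|\le L\omega$,
$$\Big|T^{-1}\sum_t\psi(\zeta_{it}-z)+f_iz\Big|\le C\omega.\tag{7}$$
For all $h$ and all $g\in\mathcal S$ with $\|g\|_\infty\le2L\omega$,
$$\Big|M^{-1}\sum_{i,t}B_h(x_{it})\psi(\zeta_{it}-g(x_{it}))+H\!\int B_hgw\Big|\le C\omega.\tag{8}$$
For all $D_{it}=g(x_{it})+z_i$ with $g\in\mathcal S$ and $\|g\|_\infty\vee\max_i|z_i|\le L\omega$, and all $\widehat\psi_{it}\in\partial\rho_\tau(\zeta_{it}-D_{it})$,
$$N^{-1}\sum_{i,t}D_{it}\{\psi(\zeta_{it})-\widehat\psi_{it}\}\ge\frac cn\sum_i\|g+z_i\|_2^2-\omega^2.\tag{9}$$
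For all $I$ and $S$,
$$\mathcal N(I,S)\le C\{L\omega T|I||S|/H+\ell^3(|I|+|S|)\}.\tag{10}$$
Steps 2 and 3 are deterministic on this event.

*Step 2. A mean-square bound along a ridge path.* For $\kappa\ge0$, minimize
$$N^{-1}\sum_{i,t}\rho_\tau(\zeta_{it}-g(x_{it})-z_i)+\frac\kappa2\Big(\|g\|_2^2+n^{-1}\sum_iz_i^2\Big)$$
over $(g,z)\in\mathcal S\times\mathbb R^n$. The loss is unchanged when a constant is moved from $z$ to $g$. Thus for $\kappa>0$ the minimizer satisfies $\int g=n^{-1}\sum z_i$. For $\kappa=0$ we impose this normalization.

Let $\mathcal C$ be the set of all these minimizers. For $\kappa>0$ the minimizer is unique and continuous in $\kappa$. It tends to zero as $\kappa\to\infty$, and to the unpenalized minimizer of least norm as $\kappa\downarrow0$. The minimizers at $\kappa=0$ form a convex set. Hence $\mathcal C$ is connected.

Take $(g,z)\in\mathcal C$ with $\|g\|_\infty\vee\max|z_i|\le L\omega$. There are $\widehat\psi_{it}\in\partial\rho_\tau(\zeta_{it}-D_{it})$ with
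$$T^{-1}\sum_t\widehat\psi_{it}=\kappa z_i,\qquad M^{-1}\sum_{i,t}B_h(x_{it})\widehat\psi_{it}=\kappa H\!\int B_hg.\tag{11}$$
In particular $\sum D_{it}\widehat\psi_{it}\ge0$.

Put $E^2=\|g\|_2^2+n^{-1}\sum z_i^2$. The normalization gives $n^{-1}\sum\|g+z_i\|_2^2\ge E^2$. Estimates (7) and (8), evaluated at zero, give $N^{-1}|\sum D_{it}\psi(\zeta_{it})|\le C\omega E$. So (9) yields $cE^2\le C\omega E+\omega^2$, and therefore $E\le C\omega$.

*Step 3. Shrinking the level sets.* Let $S(\eta)$ be the set of cells on which $\sup|g|>\eta$, and let $I(\eta)=\{i:|z_i|>\eta\}$. Consider $\sqrt L\,\omega\le\eta\le L\omega/2$. By Step 2,
$$|S(\eta)|\le CH/L,\qquad|I(\eta)|\le Cn/L.\tag{12}$$

Suppose $z_i>2\eta$. Then $\widehat\psi_{it}\le\psi(\zeta_{it}-\eta)$, except possibly at marginal observations in cells of $S(\eta)$. By (11), $\sum_t\widehat\psi_{it}\ge0$. By (7), $\sum_t\psi(\zeta_{it}-\eta)\le-cT\eta$ if $L$ is large. So individual $i$ has at least $cT\eta$ marginal observations in $S(\eta)$. The case $z_i<-2\eta$ is symmetric.

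With $I=I(2\eta)$, estimates (10) and (12) now give
$$cT\eta|I|\le CT\omega|I|+C\ell^3(|I|+|S(\eta)|).$$
Since $\eta\ge\sqrt L\,\omega$ and $T\omega\ge\ell^6$, it follows for large $L$ and $N$ that
$$|I(2\eta)|\le|S(\eta)|.\tag{13}$$

In the other direction, let $J$ be the set of cells that contain more than $M\eta$ marginal observations from $I(\eta)$. Since $T/H=M/n$, estimates (10) and (12) give
$$M\eta|J|\le CM\omega|J|+C\ell^3(|I(\eta)|+|J|).$$
Thus $|J|\le C\ell^3|I(\eta)|/(M\eta)$.

Except at marginal observations from $I(\eta)$, we have
$$\psi(\zeta_{it}-g(x_{it})-2\eta)\le\widehat\psi_{it}\le\psi(\zeta_{it}-g(x_{it})+2\eta).$$
Apply (8) to $g\pm2\eta$ and use (11). If the support of $B_h$ contains no cell of $J$, we obtain
$$\Big|H\!\int B_hg(w+\kappa)\Big|\le C\eta.$$
For the other $h$, the same quantity is at most $CN$. By (6), there is a constant $C_1\ge1$ such that $|g|\le C_1\eta$ on every cell more than $C\ell$ cells away from $J$. Using (5),
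$$|S(C_1\eta)|\le C\ell|J|\le N^{-\epsilon/3}|I(\eta)|.\tag{14}$$

Set $\eta_j=(2C_1)^j\sqrt L\,\omega$ and $j_0=\lceil3/\epsilon\rceil$. Since $C_1$ does not depend on $L$, we can choose $L$ so large that $2\eta_{j_0}\le L\omega/2$. By (13) and (14),
$$|S(\eta_{j+1})|\le N^{-\epsilon/3}|S(\eta_j)|\qquad(j<j_0).$$
There are fewer than $N$ cells, so $S(\eta_{j_0})$ is empty. By (13), so is $I(2\eta_{j_0})$.

We have shown that $\|g\|_\infty\vee\max|z_i|$ takes no value in $(L\omega/2,L\omega]$ on $\mathcal C$. This set is connected and contains points arbitrarily close to zero. Therefore $\|g\|_\infty\vee\max|z_i|\le L\omega/2$ throughout $\mathcal C$.

*Step 4. Proof of (i).* Every oracle fit has the form
$$\widehat\mu_i+\widehat m=\mu_i+\tilde a_i+z_i+s_0+U+g$$
with $(g,z)\in\mathcal C$. Since $\int\widehat m=0$, we get $\widehat m=s_0+U+g-\int(U+g)$. Lemma 2 and (5) give $|\int U|\le C\omega$ and $\|U\|_2\le C(M^{-1/2}+\omega)$. Both claims follow.

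*Step 5. Proof of (ii).* The hypotheses give $\omega=o(M^{-1/2})$, so it suffices to treat $U(x)$. Let $k_x\in\mathcal S$ satisfy $\int k_xsw=s(x)$ for all $s\in\mathcal S$. Then $U(x)=N^{-1}\sum k_x(x_{it})\psi_{it}$. By (6) and the eigenvalue bounds for $W_0$,
$$\|k_x\|_\infty\le CH,\qquad\|k_x\|_1\le C,\qquad\|k_x\|_2^2\asymp H.$$

The variables $H^{-1/2}k_x(x_{it})\psi_{it}$ are bounded by $C\sqrt H$. For each of them, the absolute covariances with all the others sum to $O(\ell)$. Their total has variance at least $cN$.

List these variables individual by individual, and cut the list into blocks of length about $\ell^4$ separated by gaps of length $C\ell$. The gaps contribute variance $o(N)$. By the mixing covariance inequality, covariances between blocks are negligible. By the same inequality, the characteristic function of the sum of the blocks differs from the product of their characteristic functions by $O(N\alpha(C\ell))=o(1)$. Each block sum is $O(\ell^4\sqrt H)=o(\sqrt N)$. Lindeberg's theorem proves (4).

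If the pair densities are bounded, the lag-$l$ covariance of $k_x(x_{it})\psi_{it}$ is at most $C\min\{1,H^2\alpha(l)\}$ in absolute value. These terms sum to $O(\log H)=o(H)$. With $\bar p=n^{-1}\sum p_i$, we obtain
$$\sigma^2(x)\sim\tau(1-\tau)N^{-1}\int k_x^2\bar p\asymp H/N.$$

The normalized B-spline Gram matrices underlying $V(x)$ are banded. By Lemma 1 they are within $o_p(1)$ of their well-conditioned means in operator norm. So $V(x)$ is equivalent to the last display with $k_x$ replaced by its $L_2(w)$ projection on $\mathcal S_0$. That projection is
$$k_x-v_1(x)v_1\Big/\!\int v_1^2w,$$
where $v_1\in\mathcal S$ solves $\int v_1sw=\int s$ for all $s\in\mathcal S$. By (6), $\|v_1\|_\infty\le C$. Also $\int v_1w=1$, so $\int v_1^2w\ge c$. The correction is thus $O(1)$, whereas $\|k_x\|_2\to\infty$. ∎

We now prove the auxiliary lemmas.

**Lemma 1.** *Let $I$ be a set of individuals. Let $X_{it}=\phi_i(x_{it},e_{it})$ satisfy $|X_{it}|\le B$ and $\mathbb EX_{it}^2\le\sigma^2\le B^2$. For $y\ge1$, with probability at least $1-2e^{-y}$,*
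$$\Big|\sum_{i\in I}\sum_t(X_{it}-\mathbb EX_{it})\Big|\le C\Big\{\sqrt{|I|T\sigma^2\log(eB/\sigma)\,y}+B\ell^2y\Big\}.$$

*Proof.* Theorem 2 of Merlevède, Peligrad and Rio (2009) applies to centered, geometrically strongly mixing variables $Y_j$ bounded by $B$, which need not be stationary. It gives
$$\mathbb P\Big(\Big|\sum_{j\le p}Y_j\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{pv^2+B^2+xB\log^2p}\Big),$$
where $v^2=\sup_j\{\operatorname{Var}Y_j+2\sum_{j'>j}|\operatorname{Cov}(Y_j,Y_{j'})|\}$. Concatenating independent individuals preserves the mixing bound. Moreover,
$$v^2\le\sigma^2+2\sum_l\min\{\sigma^2,4B^2\alpha(l)\}\le C\sigma^2\log(eB/\sigma).\qquad∎$$

**Lemma 2.** *For a fixed set $I$ with $M_I=|I|T/H\ge\ell^4$, put $\xi_h=M_I^{-1}\sum_{i\in I}\sum_tB_h(x_{it})\psi_{it}$. W.h.p.,*
$$\max_h|\xi_h|\le C\ell M_I^{-1/2},\qquad H^{-1}\sum_h\xi_h^2\le C\frac{H+\ell^2}{|I|T}.$$
*Also, w.h.p.,*
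$$\|U\|_\infty\le\frac{C\ell}{\sqrt M},\qquad\|U\|_2^2\le C\frac{H+\ell^2}N,\qquad\Big|\int U\Big|+\max_i\Big|\int Uw_i\Big|\le\frac{C\ell}{\sqrt N}.$$

*Proof.* Let $l_j=\log(eH/j)$. A signed sum of $j$ distinct B-splines is bounded by one and has second moment at most $Cj/H$. There are at most $(2eH/j)^j$ such sums. Apply Lemma 1 to all of them with $y=C(jl_j+\ell)$. It follows that the $j$-th largest $|\xi_h|$ is at most $CM_I^{-1/2}(l_j+\ell/j)$. Since $\sum_j(l_j+\ell/j)^2\le C(H+\ell^2)$, the first display follows.

By (6), this gives the two norm bounds for $U$. For a bounded function $\phi$, (6) also shows that $\int U\phi=N^{-1}\sum v(x_{it})\psi_{it}$ for a bounded deterministic $v$. Lemma 1 then gives the last bound. ∎

**Lemma 3.** *(a) W.h.p., every subinterval of $[-c_0,c_0]$ of length $y\ge C\ell^3/T$ contains between $cTy$ and $CTy$ of $e_{i1},\dots,e_{iT}$. Moreover,*
$$|\tilde a_i|\le C\sqrt{\ell^3/T},\qquad\Big|T^{-1}\sum_t\psi(e_{it}-\tilde a_i)\Big|\le C\ell^3/T.$$

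*(b) Let $u,v$ be deterministic, with $\|u\|_\infty\le c_0/2$ and $0\le v\le1$. Put $G(a)=\mathbb E[v(x_{it})1\{e_{it}\le u(x_{it})+a\}]$. Then*
$$\big|\mathbb E[v(x_{it})1\{e_{it}\le u(x_{it})+\tilde a_i\}]-\mathbb EG(\tilde a_i)\big|\le C\Big(\frac{\ell^3}T\int v+N^{-3}\Big).$$

*Proof.* For (a), apply Lemma 1 to $(-\infty,0]$ and to the intervals with endpoints on a grid of mesh $1/T$. The upper count also bounds the number of ties at $\tilde a_i$.

For (b), delete the periods within distance $C\ell$ of $t$. Round the $k_T$-th smallest remaining error up to the grid $T^{-1}\mathbb Z$. Clip it to the grid points in $[-c_0/4,c_0/4]$, and call the result $a'$. By (a), w.h.p. $|a'-\tilde a_i|\le y_0:=C\ell^3/T$.

The event $\{a'=a\}$ is determined by the numbers of remaining errors not exceeding $a$ and $a-1/T$. Fix the two counts contributed by the past. This writes the event as a disjoint union of at most $(T+1)^2$ events $A_1\cap A_2$, where $A_1$ depends on the retained past and $A_2$ on the retained future.

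For any function $\phi\in[0,1]$ of period $t$, three uses of the mixing inequality give
$$|\mathbb E[1_{A_1}\phi1_{A_2}]-\mathbb E\phi\,\mathbb P(A_1\cap A_2)|\le C\alpha(C\ell).$$
Summing over these events and over the grid yields
$$\mathbb E[v(x_{it})1\{e_{it}\le u(x_{it})+a'\pm y_0\}]=\mathbb EG(a'\pm y_0)+O(N^{-3}).$$
These two indicators bracket the indicator in the claim w.h.p. Finally, $G$ is Lipschitz near zero with constant $C\int v$. ∎

**Lemma 4.** *For every sufficiently large fixed $L$, estimates (7)–(10) hold w.h.p., with constants independent of $L$.*

*Proof.* Put $\delta=\ell^2M^{-1/2}+3L\omega$ and $\delta'=\delta+C\sqrt{\ell^3/T}$. The definition of $\omega$ and (5) give
$$\delta'^2=o(\omega),\qquad\sqrt{\ell^3\delta/T}\le C\omega,\qquad\ell^j\big(\sqrt{\delta'/M}+1/M\big)=o(\omega)\tag{15}$$
for every fixed $j$. The middle bound uses $\omega^2\ge\ell^5/(T\sqrt M)$.

We will use grids of mesh $N^{-3}$. Rounding B-spline coefficients up or down on such a grid brackets a spline to within $N^{-3}$.

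*Proof of (7).* Write $\mathbb F_i(u)=T^{-1}\sum_t1\{e_{it}\le u(x_{it})\}$. Let $u$ be deterministic with $\|u\|_\infty\le\delta$. Apply Lemma 1 to $\mathbb F_i(u+a)-\mathbb F_i(a)$, with $a$ on a grid. Monotonicity, Lemma 3(a) and Taylor's theorem give, w.h.p.,
$$\mathbb F_i(u+\tilde a_i)-\tau=\int uw_i+O\big(\delta'^2+\sqrt{\ell^3\delta/T}+\ell^3/T\big)=\int uw_i+O(\omega).\tag{16}$$
We need (16) for the random function $u=U-r+z$. By monotonicity it suffices to treat finitely many $z$, spaced $\omega$ apart. There are two cases.

If $n\ge\ell^6$, let $U^{-i}$ be $U$ with the scores of individual $i$ removed. Lemma 1 and (6) give
$$\|U-U^{-i}\|_\infty\le C\big\{\sqrt{\ell^3/(nM)}+\ell^3/M\big\}\le\omega.$$
Condition on the other individuals, apply (16) to $U^{-i}-r+z\pm\omega$, and use monotonicity.

If $n<\ell^6$, take a union bound over a grid of all $H$ coefficients. The stochastic error in (16) becomes $C\{\sqrt{H\ell^3\delta/T}+H\ell^3/T\}$. Since $H/T=n/M$, this is $o(\omega)$ by (15).

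In both cases, Lemma 2 gives $\int(U-r+z)w_i=f_iz+O(\omega)$. This proves (7).

*Proof of (8).* Fix $h$ and a deterministic $u$ with $\|u\|_\infty\le\delta$. Define
$$G_i(a)=\mathbb E\big[B_h(x_{it})\{F_i(u(x_{it})+a\mid x_{it})-\tau\}\big],$$
$$R_i=\sum_tB_h(x_{it})\big[1\{e_{it}\le u(x_{it})+\tilde a_i\}-1\{e_{it}\le0\}\big]-TG_i(\tilde a_i).$$
Let $\nu=T\delta'/H$. Lemma 1, with a grid for $a$, gives $|R_i|\le C(\sqrt{\ell^3\nu}+\ell^3)$ w.h.p.

Set $R_i$ and $\tilde a_i$ to zero when this bound or Lemma 3(a) fails for individual $i$. This preserves independence across $i$ and changes $\mathbb ER_i$ negligibly. Only observations with $|e_{it}|\le\delta'$ then contribute to the sum, so $\mathbb E|R_i|\le C\nu$. Considering $\nu\ge\ell^3$ and $\nu<\ell^3$ separately gives $\mathbb ER_i^2\le C\ell^3\nu$. Bernstein's inequality across individuals yields, w.h.p.,
$$M^{-1}\Big|\sum_i(R_i-\mathbb ER_i)\Big|\le C\big(\ell^{5/2}\sqrt{\delta'/M}+\ell^4/M\big)=o(\omega).\tag{17}$$
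Lemma 3(b) gives $|\mathbb ER_i|\le C\ell^3/H$. Hence $M^{-1}\sum_i|\mathbb ER_i|\le C\ell^3/T$.

Next, Taylor's theorem gives
$$\frac TM\sum_iG_i(\tilde a_i)=H\!\int B_huw+\frac1n\sum_i\tilde a_i\,H\!\int B_hw_i+O(\delta'^2).$$
Use Lemma 3(b) with $v=1$ and $u=0$, together with part (a) and Taylor's theorem. This shows that the truncated $\tilde a_i$ has mean $O(\ell^3/T)$. By Hoeffding's inequality, the middle term is $O(\ell^3/T+\ell^2N^{-1/2})=O(\omega)$ w.h.p. Altogether,
$$M^{-1}\sum_{i,t}B_h(x_{it})\psi(e_{it}-u(x_{it})-\tilde a_i)=H\!\int B_h(U-u)w+O(\omega).$$

For $u\in\mathcal S-r$, this statement involves at most $2q-1$ spline coefficients. A union bound over a grid of polynomial size, followed by bracketing, makes it uniform in $u$ and $h$. Taking $u=U-r+g$ proves (8).

*Proof of (9).* Let $\phi(\zeta,D)=\min\{|\zeta|,|D-\zeta|\}$ if $\zeta$ lies between $0$ and $D$, and let $\phi=0$ otherwise. This function is Lipschitz and satisfies $\int\phi(\zeta,D)\,d\zeta=D^2/4$. Each summand in (9) is at least $\phi(\zeta_{it},D_{it})$.

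Replace $U$ and the $\tilde a_i$ by a deterministic spline and deterministic numbers, all bounded by $c_0/4$, and fix $(g,z)$. The average of the $\phi$'s then has mean at least $cn^{-1}\sum\|g+z_i\|_2^2$. Each term is at most $L\omega$ and has second moment at most $C(L\omega)^3$.

A grid for all these parameters has at most $e^{C(n+H)\ell}$ points. Put $\pi=\ell^3(1/T+1/M)$, which is $o(\omega)$. Lemma 1 bounds the deviation from the mean, uniformly over the grid, by
$$C\big\{\sqrt{(L\omega)^3\pi}+L\omega\pi\big\}=o(\omega^2).$$
The Lipschitz property extends the bound off the grid, and in particular to the random $U$ and $\tilde a_i$.

*Proof of (10).* Given $I$ and $S$, the count depends on $U$ and the $\tilde a_i$ through at most $|I|+q|S|$ numbers. Round these to the grid and widen the window to $3L\omega$. For given cardinalities, there are at most $e^{C(|I|+|S|)\ell}$ choices of sets and grid values. Each choice gives a count with mean at most $CL\omega T|I||S|/H$. Apply Lemma 1 with $y=C(|I|+|S|)\ell$, use $2\sqrt{ab}\le a+b$, and sum the failure probabilities. ∎

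### 5.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** We again treat one group.

*Step 1. Inversion and reduction.* We claim that for $s\in\mathcal S$,
$$\|s\|_\infty\le C\Big(\max_h|\Gamma(s,HB_h)|+\Big|\int s\Big|\Big).\tag{18}$$
Since $\Gamma$ annihilates constants, we may assume $\int s=0$. Write $Y$ for the maximum. Then $c\|s\|_2^2\le\Gamma(s,s)\le CY\|s\|_1$, so $\|s\|_2\le CY$. Hence $|H\int B_hsw|\le Y+C\|s\|_2\le CY$, and (6) proves (18).

In particular $\|b\|_\infty\le C$. Remark 2 follows by applying (18) to the difference between $b$ and a uniform spline approximation of the stated limit.

If $\ell^6/T\le H^{-d}+M^{-1/2}/\ell$, the expansion follows from Theorem 1. We may therefore assume that
$$M\ge T^2/\ell^{14},\qquad H\ge(T/\ell^6)^{1/d}.$$
Theorem 1 and Lemma 2 then give $\|\widehat m-m\|_\infty\le\delta/2$ w.h.p., where now $\delta=\ell^9/T$.

*Step 2. Rank scores.* Cover the functions $u\in\mathcal S-m$ with $\|u\|_\infty\le\delta$ by an $N^{-3}$-net of size $e^{CH\ell}$. For each $u$ and $i$, rank the values $e_{it}-u(x_{it})$, breaking ties at random. Put $\varphi=\tau T-\lfloor\tau T\rfloor$. Let $\psi^u_{it}$ equal $\tau-1$, $\tau-\varphi$ or $\tau$ according as the rank is below, equal to or above $k_T$. These scores sum to zero over $t$.

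Let $\mathcal T_i=\{t:|e_{it}-\tilde a_i|\le2\delta\}$. Outside $\mathcal T_i$ we have $\psi^u_{it}=\psi(e_{it}-\tilde a_i)$. Lemma 3 gives
$$|\mathcal T_i|\le C\ell^9\ \text{ w.h.p.},\qquad\mathbb E\sum_{t\in\mathcal T_i}B_h(x_{it})\le C\ell^9/H.\tag{19}$$

At the estimator there are subgradients with $\sum_t\widehat\psi_{it}=0$ and $\sum_{i,t}B_h(x_{it})\widehat\psi_{it}=0$. By complementary slackness, they remain subgradients at any other optimal intercept. In particular this holds at the $k_T$-th order statistic of the individual's residuals from $\widehat m$.

Let $u$ be the net point nearest to $\widehat m-m$. Then $\widehat\psi_{it}=\psi^u_{it}$ outside $\mathcal T_i$. Equality holds for all $t$ unless another value $e_{it}-u(x_{it})$ lies within $2N^{-3}$ of the $k_T$-th one. For fixed $u$, this exception has probability at most $CT^2N^{-3}$, independently across $i$. By Chernoff's bound, w.h.p. no net point has more than $CH\ell$ exceptional individuals. Consequently
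$$\Psi_h(u):=M^{-1}\sum_{i,t}B_h(x_{it})\psi^u_{it}=O(H\ell^{10}/M)=o(1/T).\tag{20}$$

*Step 3. Fluctuations.* For a fixed net point, put
$$Y_i=\sum_tB_h(x_{it})\{\psi^u_{it}-\psi(e_{it}-\tilde a_i)\}.$$
Truncate to the event in (19), which does not depend on $u$. Then $|Y_i|\le C\ell^9$ and $\mathbb EY_i^2\le C\ell^{18}/H$. Bernstein's inequality gives, w.h.p. and uniformly over $h$ and the net,
$$M^{-1}\Big|\sum_i(Y_i-\mathbb EY_i)\Big|\le C\ell^{10}\frac{\sqrt n+H}M=o(M^{-1/2}+T^{-1}).$$
Here we used $\sqrt n/M=M^{-1/2}\sqrt{H/T}$ and $H\le T^{1-\epsilon}$.

Take $R_i$ and $G_i$ from the proof of (8), for the zero function. Then
$$\Psi_h(u)=H\!\int B_hUw+M^{-1}\sum_i\{Y_i-R_i-TG_i(\tilde a_i)\}.$$
The centered contribution of the $R_i$ is $o(M^{-1/2})$, by (17) with $\delta'=C\sqrt{\ell^3/T}$. By Hoeffding's inequality, that of the $G_i$ is $O(\ell^2N^{-1/2})=o(M^{-1/2})$. Lemma 2 lets us replace $H\int B_hUw$ by $\Gamma(U,HB_h)$. Thus, uniformly,
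$$\Psi_h(u)=\Gamma(U,HB_h)+\mathbb E\Psi_h(u)+o(M^{-1/2}+T^{-1}).\tag{21}$$

*Step 4. The mean.* Consider the values $e_{it}-u(x_{it})$ for $t\ge2$. Let $A_i$ be their $(k_T-1)$-th order statistic with probability $1-\varphi$, and their $k_T$-th otherwise. It is independent of period one, and $|A_i|\le C\sqrt{\ell^3/T}$ w.h.p. We truncate it to this range, in which ties have probability zero.

Let $v=HB_h$. Since the scores sum to zero, we may replace $v$ by $v^{(i)}$. This gives
$$\mathbb E\Psi_h(u)=-\frac1n\sum_i\mathbb E\big[v^{(i)}(x_{i1})\{F_i(u(x_{i1})+A_i\mid x_{i1})-\tau\}\big]+o(1/T).$$

The variable $A_i$ is within $\delta$ of the corresponding order statistic of the errors. That statistic is the quantile transform of a beta variable with mean $\tau+O(1/T)$ and variance $\tau(1-\tau)/T+O(T^{-2})$. Hence
$$\mathbb EA_i^2=\frac{\tau(1-\tau)}{Tf_i^2}+o(1/T).$$

Expand $F_i$ to second order. The term linear in $A_i$ vanishes because $\int v^{(i)}w_i=0$. Also $\|v^{(i)}\|_1\le C$ and $\delta=o(T^{-1/2})$. We obtain, uniformly,
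$$\mathbb E\Psi_h(u)=-\Gamma(u,v)+\Gamma(b,v)/T+o(1/T).$$

Combine this with (20) and (21), and apply (18) to $\widehat m-s_0-U-b/T$. This proves the expansion. For the last assertion, $U(x)/\sigma(x)$ is asymptotically standard normal by Step 5 of the proof of Theorem 1, while
$$\frac{|b(x)|}{T\sigma(x)}\asymp\sqrt{\frac n{HT}}.\qquad∎$$

**Proof of Theorem 3.** Identify splines with their coefficient vectors, and let $\langle\cdot,\cdot\rangle$ be the inner product associated with $\|\cdot\|_H$. Note that $\ell\le C\log T$ and $\lambda_0\ge T^{-d/(2d+1)}$.

*Step 1. Individual scores.* Given functions $u_i$ and $\widehat\psi_{it}\in\partial\rho_\tau(e_{it}-u_i(x_{it}))$, put
$$\xi_{ih}=\frac HT\sum_tB_h(x_{it})\widehat\psi_{it}.$$
Define $\xi^0_{ih}$ in the same way from $\psi_{it}$. The two scores differ only when $|e_{it}|\le|u_i(x_{it})|$. Counting such observations by Lemma 1 gives, w.h.p. and for all $\|u_i\|_\infty\le c_0$,
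$$|\xi_{ih}-\xi^0_{ih}|\le C\Big(\sup_{\operatorname{supp}B_h}|u_i|+H\ell^3/T\Big).$$

Let $s_{0i}$ be the spline approximation of $m_i$, and let $r_i=m_i-s_{0i}$. Take $u_i$ to be either $-r_i$ or the error of an oracle fit. Theorem 1 and Lemmas 2 and 3 give
$$\|\xi_i-\xi_i^0\|_H\le C\Big(\sqrt{H/N}+\omega+\sqrt{\ell^3/T}+H\ell^3/T\Big),\tag{22}$$
$$\max_i\|\xi_i\|_H\le C\lambda_0,\qquad\max_{i,h}|\xi_{ih}|=o(1).\tag{23}$$

*Step 2. Growth of each individual loss.* For $u\in\mathcal S$, let $\bar u_j$ be the supremum of $|u|$ on cell $j$, and put
$$\mathcal H(u)=H^{-1}\sum_j\min(\bar u_j^2,\bar u_j).$$
Split the cells according to whether $\bar u_j\le1$. Then (23) gives
$$|\langle\xi_i,u\rangle|\le C\lambda_0\sqrt{\mathcal H(u)}+o(1)\mathcal H(u).\tag{24}$$

Let $e'_{it}=e_{it}+r_i(x_{it})$ and $\mathcal L_i(u)=T^{-1}\sum_t\rho_\tau(e'_{it}-u(x_{it}))$. We claim that w.h.p., for all $i$ and all $u\in\mathcal S$,
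$$\mathcal L_i(u)-\mathcal L_i(0)\ge c\mathcal H(u)-C\lambda_0^2.\tag{25}$$

Divide each cell into a large fixed number of equal pieces. By Markov's inequality for polynomials, cell $j$ has a piece on which $u$ has one sign and $|u|\ge\bar u_j/2$. Since $T\lambda_0/H\ge T^{\epsilon/2}$, Lemma 1 gives the following count w.h.p. For every piece, either sign and every $y\in[\lambda_0,c_0/2]$, at least $cTy/H$ observations of individual $i$ in that piece satisfy $0<\pm e'_{it}\le y$.

The quantity $\rho_\tau(e'-u)-\rho_\tau(e')+u\psi(e')$ is nonnegative. It equals $|u-e'|$ when $e'$ lies strictly between $0$ and $u$. On each cell with $\bar u_j\ge4\lambda_0$, take $y=\min(\bar u_j/4,c_0/2)$. The time average of this quantity is then at least $c\mathcal H(u)-C\lambda_0^2$. Bounding the linear term by (24) proves (25).

*Step 3. Proof of (i).* By (25), $Q$ is coercive and has a global minimizer $\{\mu_i',s_i\}$. Replacing its $i$-th component by $(\mu_i,s_{0i})$ raises the penalty by at most $(a_0+1)\lambda^2/n$. So (25) gives
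$$\mathcal H(\mu_i'-\mu_i+s_i-s_{0i})\le C\lambda^2.$$
Since $\lambda\to0$, integrating this function yields $|\mu_i'-\mu_i|\le C\lambda$. Hence $\mathcal H(s_i-s_{0i})\le C\lambda^2$.

Suppose $i$ and $j$ lie in different groups. The functions $s_{0i}$ are uniformly bounded, so pointwise
$$|s_{0i}-s_{0j}|\le|s_i-s_j|+\min(|s_i-s_{0i}|,C)+\min(|s_j-s_{0j}|,C).$$
Thus $\|s_i-s_j\|_2\ge\Delta-C\lambda$, and the penalty on this pair takes its maximal value.

Now take an oracle estimator, with criterion value $Q^{\rm o}$. Its optimality conditions provide scores with $\langle\xi_i,1\rangle=0$ and $\sum_{i\in G_k}\xi_i=0$. Its penalties across groups are at most the maximal value. Convexity of the loss therefore gives
$$0\ge Q-Q^{\rm o}\ge\sum_k\sum_{\substack{i<j\\ i,j\in G_k}}\Big\{\binom n2^{-1}p_\lambda(\|s_i-s_j\|_H)-\frac{\langle\xi_i-\xi_j,s_i-s_j\rangle}{n|G_k|}\Big\}.$$

Within a group, $\mathcal H(s_i-s_j)\le C\lambda^2$. By (23) and (24), uniformly over such pairs,
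$$|\langle\xi_i-\xi_j,s_i-s_j\rangle|\le o(1)\min(\lambda\|s_i-s_j\|_H,\lambda^2)\le o(1)\,p_\lambda(\|s_i-s_j\|_H).$$
Since $|G_k|\ge cn$, all differences within groups must vanish.

The minimizer thus induces the true partition. Its loss is no larger than the oracle loss, so it solves (1). Conversely, every oracle estimator has this same loss and no larger penalty, so it is a global minimizer.

*Step 4. Proof of (ii).* Apply the w.h.p. form of Theorem 1(i) to each individual alone. Since $n$ is polynomial in $T$, a union bound shows that all separate fits are within $C\lambda_0$ of their true curves in $L_2$. Thresholding at $\lambda$ therefore recovers the groups, and (i) applies.

*Step 5. Proof of (iii).* Here $\lambda_0\sim\sqrt{H/T}$. The penalty is Lipschitz in $s_1$ with constant $2\lambda/n$. If an oracle estimator is a local minimizer, its first component therefore minimizes, locally and hence globally, the convex function
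$$T^{-1}\sum_t\rho_\tau(y_{1t}-\mu'-s(x_{1t}))+2\lambda\|s-\widehat m_{(k)}\|_H,\qquad1\in G_k.$$
Some score vector at the oracle fit then satisfies $\langle\xi_1,1\rangle=0$ and $|\langle\xi_1,s\rangle|\le2\lambda\|s\|_H$ on $\mathcal S_0$. Hence $\|\xi_1\|_H\le C\lambda$. By (22), this forces $\|\xi^0_1\|_H=o(\sqrt{H/T})$.

On the other hand,
$$\|\xi_1^0\|_H^2=\frac H{T^2}\sum_{s,t}\psi_{1s}\psi_{1t}\sum_hB_h(x_{1s})B_h(x_{1t}).$$
Under independence its mean is of order $H/T$. The inner sum is at most one, and for $s\ne t$ it has second moment $O(1/H)$. The variance is therefore at most $CH^2T^{-4}(T+T^2/H)=o(H^2/T^2)$. So $\|\xi_1^0\|_H\ge c\sqrt{H/T}$ with probability tending to one, which rules out local optimality. ∎
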